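# Sharp Limits of Kernel Spectral Joint Embeddings without Self-Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duo-landmark method of Ding and Ma embeds two noisy datasets in $\mathbb R^p$ using the distances between the datasets and none of the distances within them. Its guarantees require signal energy much larger than $p\sigma^2$. We determine how weak the signal can be, for this method and for every method with the same design. Suppose the noise is Gaussian and the sample sizes are fixed fractions of $p$. The duo-landmark embedding then stays informative down to an explicit constant multiple of $\sigma^2$. Our main result is a matching lower bound. Below this threshold, for Gaussian signals, no function of the cross-distances can consistently detect the signal or correlate with any feature of it. Off the critical boundary, the cross-distances can consistently separate two such models if and only if the leading singular values of the duo-landmark kernel matrix can. As a consequence, dropping the within-dataset distances strictly raises the detection threshold, by an unbounded factor under sample imbalance. It also makes it impossible to decide consistently whether a signal of bounded strength is shared by the two datasets.

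## 1. Introduction

### 1.1 Background and motivation

Two datasets measured on the same $p$ features, such as two single-cell experiments, are often embedded together so that each can help reveal the structure of the other. For independent samples $\{x_i\}_{i\le n_1}$ and $\{y_j\}_{j\le n_2}$, Ding and Ma (2024) use the singular vectors of
$$K=\big(\exp(-\|x_i-y_j\|^2/h_n)\big)\in\mathbb R^{n_1\times n_2},\tag{1}$$
where $h_n$ is a fixed percentile of the squared cross-distances. They deliberately leave out *self-connections*, that is, comparisons within one dataset. Landmark diffusion (Shen and Wu 2022) and entropic optimal transport eigenmaps (Landa, Kluger and Ma 2024) have the same design.

Ding and Ma prove that their embedding converges when the signal energy is much larger than $p\sigma^2$. When it is much smaller, they describe the bulk spectrum by a free convolution of two Marchenko–Pastur laws. The bulk does not register finitely many outliers, so three questions remain:

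1. How weak can the signal be before (1) loses it?
2. Could another kernel, bandwidth or normalization, or a non-spectral method, go further?
3. What is the cost of dropping the self-connections?

The closest earlier work concerns outliers of the inner-product matrix $M=(x_i^\top y_j)$. Hung, Yeh and Huang (2024) located the outlier transition for two equal halves of one sample. Mergny and Zdeborová (2025) treated unequal and partially aligned spikes in the transposed setting of partial least squares; see also Swain, Ridout and Nemenman (2025). These papers analyze one algorithm, the singular value decomposition of $M$, and do not bound what other functions of $M$ can do.

Existing lower bounds concern other observations. Keup and Zdeborová (2024) and Du, Hu and Lepsveridze (2026) study two-view models in which both data matrices are fully observed. The classical results on undetectable spikes (Onatski, Moreira and Hallin 2013; Perry et al. 2018; Johnstone and Onatski 2020) start from a tractable likelihood ratio. Here the within-dataset Gram matrices must be integrated out, and we know of no tractable form for the result. For balanced samples, replacing $M$ by a Gaussian matrix requires $p$ far larger than the sample sizes (Brennan, Bresler and Huang 2021).

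### 1.2 Our main results and contributions

Let $n_\ell/p\to c_\ell$, and let $\Theta_\ell$ be the signal covariance of dataset $\ell$ divided by its noise variance. Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $(I+\Theta_1)(I+\Theta_2)-I$. Let $\tau_*$ be the unique positive root of
$$\frac1{1+\tau}+\frac1{1+c_1\tau}+\frac1{1+c_2\tau}=1.\tag{2}$$
Our results for $c_1,c_2<1$ are as follows.

- The matrix (1) detects the signal as soon as $\tau_1>\tau_*$ (Theorem 3.1). This transfers the known outlier transition of $M$ to $K$.
- For Gaussian signals, the eigenvalues $\tau_j\ge\tau_*$ determine the law of the cross-distances up to contiguity (Theorem 3.2). When $\tau_1<\tau_*$, every embedding computed from these distances is asymptotically uncorrelated with every feature of the signal (Theorem 3.3). These two theorems are our main contribution, and they hold regardless of computational cost.
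- Self-connections strictly lower the detection threshold, and they are necessary for consistently testing whether a signal is shared (Section 4).

The proofs never evaluate the likelihood ratio of the cross-distances. We factor a small Wishart perturbation out of $M$ and show that it hides the difference between two interlacing spectra without outliers. The distances also carry information on the $n_1+n_2$ sample norms, which breaks rotational invariance. We handle the norms by coupling two Gibbs samplers for the unobserved Gram matrices.

Section 2 gives the model, Section 3 the theorems, and Section 4 their consequences. The theorems are proved in the supplement.

Limits are taken as $p\to\infty$, and $c,C$ are positive constants independent of $p$. We write $s_j(\cdot)$ for singular values, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

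**Definition 1.1 (Contiguity).** For two sequences of laws, $P\lhd Q$ means that $Q(E_p)\to0$ implies $P(E_p)\to0$ for all events $E_p$. In that case no test between $P$ and $Q$ has both error probabilities tending to zero.

Contiguity is transitive, and it is preserved when the same Markov kernel is applied to both laws.

## 2. Model and cross-distance procedures

**Assumption 2.1.** Fix $r\ge1$ and $\sigma_1,\sigma_2>0$, and let $n_\ell/p\to c_\ell\in(0,\infty)$. We observe
$$x_i=\sigma_1(Va_i+\xi_i),\qquad y_j=\sigma_2(Vb_j+\zeta_j),$$
where $V\in\mathbb R^{p\times r}$ has orthonormal columns and $\xi_i,\zeta_j\sim N(0,I_p)$. The scores $a_i$ and $b_j$ are drawn from two fixed centered sub-Gaussian laws on $\mathbb R^r$ with covariances $\Theta_1$ and $\Theta_2$. All these vectors are independent. We call the model *Gaussian* if both score laws are Gaussian.

This covers the joint manifolds model of Ding and Ma with fixed rank, Gaussian noise and bounded signal strength. In a Gaussian model the manifolds are linear subspaces. Pure noise is the case $\Theta_1=\Theta_2=0$. We set $\tau_j=0$ for $j>r$ and $\sigma^2=\sigma_1^2+\sigma_2^2$.

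Let $X,Y,A,B$ be the matrices with rows $x_i/\sigma_1$, $y_j/\sigma_2$, $a_i$, $b_j$. From now on,
$$M=XY^\top,\qquad W_1=XX^\top,\qquad W_2=YY^\top,\qquad d=(\operatorname{diag}W_1,\operatorname{diag}W_2).$$

**Definition 2.2.** A *cross-distance procedure* is a possibly randomized function of $(M,d)$. It may depend on all model parameters.

Every function of the distances $\|x_i-y_j\|$ is such a procedure. This includes the embedding based on (1), with any kernel, normalization or bandwidth computed from those distances.

## 3. Theoretical results

### 3.1 Phase transition of the duo-landmark algorithm

Define
$$\psi(\tau)=(1+\tau)(c_1+\tau^{-1})(c_2+\tau^{-1}).$$
The quantity $\tau\psi'(\tau)/\psi(\tau)$ is one minus the left side of (2). Hence $\psi$ has its minimum at $\tau_*$ and increases strictly afterwards.

**Theorem 3.1.** *Under Assumption 2.1, for every fixed $j\ge1$,*
$$s_{j+1}(K)\to\frac{2\sigma_1\sigma_2}{e\,\sigma^2}\sqrt{\psi(\tau_j\vee\tau_*)}\quad\text{in probability}.$$
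*If $\tau_1>\tau_*$ and $\Theta_1$ is invertible, the second left singular vector $u$ of $K$ satisfies $\|A^\top u\|^2\ge cn_1$ with probability tending to one. The symmetric statement holds for $B$.*

The transition therefore lies a factor of order $p$ below the level $p\sigma^2$. Above it, the embedding has nontrivial correlation with the clean scores. We do not claim convergence to the duo-landmark eigenfunctions at this signal strength.

### 3.2 Lower bounds for all cross-distance procedures

**Theorem 3.2.** *Consider two Gaussian models with the same dimensions and noise levels. Suppose their eigenvalues $\tau_j\ge\tau_*$ agree, with multiplicity.*

1. *Their laws of $M$ are mutually contiguous.*
2. *If $c_1,c_2<1$, their laws of $(M,d)$ are mutually contiguous.*

*In particular, both conclusions apply to pure noise and any Gaussian model with $\tau_1<\tau_*$.*

If the eigenvalues above $\tau_*$ differ, Theorem 3.1 separates the two models. So when $c_1,c_2<1$ and no eigenvalue equals $\tau_*$, the singular values of (1) consistently separate every pair of Gaussian models that any cross-distance procedure can.

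**Theorem 3.3.** *Consider a Gaussian model with $\tau_1<\tau_*$. Let $\hat u\in\mathbb R^{n_1}$ be a unit vector computed, possibly with randomization, from $M$. If $c_1,c_2<1$, it may also depend on $d$. Then for every fixed $f$ with $\mathbb Ef(a_1)=0$ and $\mathbb Ef(a_1)^2<\infty$,*
$$\frac1{\sqrt{n_1}}\sum_{i=1}^{n_1}\hat u_if(a_i)\to0\quad\text{in probability}.$$
*The symmetric statement holds for the second dataset.*

**Remark 3.4.** These results have four limits. First, the Gaussian models show that $\tau_*$ cannot be lowered uniformly over Assumption 2.1, but a particular non-Gaussian signal may be easier to detect. Second, contiguity excludes consistent tests, though not tests with nontrivial power. Third, the critical case $\tau_1=\tau_*$ is left open. Finally, we include the norms $d$ only when $c_1,c_2<1$. This lies within the regime $p\gtrsim\max(n_1,n_2)$ in which Ding and Ma study their phase transition. The statements about $M$ hold for all aspect ratios.

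## 4. Consequences for data integration

In this section the models are Gaussian, $\sigma_1=\sigma_2$ and $c_1,c_2<1$.

### 4.1 The price of excluding self-connections

**Corollary 4.1.** *Let $r=1$ and $\Theta_1=\Theta_2=\theta$. From all pairwise distances, the signal is consistently detectable when $\theta>\theta_{\rm all}=(c_1+c_2)^{-1/2}$. From the cross-distances, the sharp threshold is $\theta_{\rm cross}=\sqrt{1+\tau_*}-1$. We always have $\theta_{\rm cross}>\theta_{\rm all}$, and the ratio tends to infinity as $c_2\to0$ with $c_1$ fixed.*

*Proof.* All pairwise distances determine the centered Gram matrix of the pooled sample. Its top eigenvalue separates from the bulk when $\theta>\theta_{\rm all}$ (Baik and Silverstein 2006). The second claim follows from Theorems 3.1 and 3.2, since $\tau_1=\theta(\theta+2)$.

At $\theta=\theta_{\rm all}$, convexity gives
$$\frac1{1+c_1\tau_1}+\frac1{1+c_2\tau_1}\ge\frac{4\theta}{3\theta+2}>\frac{\theta(\theta+2)}{(1+\theta)^2}=1-\frac1{1+\tau_1},$$
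so $\tau_1<\tau_*$. Finally, (2) forces $\tau_*\to\infty$ as $c_2\to0$. ∎

For $c_1=c_2$, equation (2) reads $c_1=(\tau_*+2)/\tau_*^2$. Every cross-distance procedure then needs at least $1+\theta^2/(\theta+2)^2$ times as many samples as pooled PCA.

Under imbalance, a cross-distance procedure can do worse than ignoring the second dataset. Take $c_1=1/2$, $c_2=1/20$ and $\theta=2$. PCA on the first dataset alone succeeds, since $c_1\theta^2=2>1$. Every cross-distance procedure fails, since $\frac19+\frac15+\frac57>1$.

### 4.2 Alignability screening needs self-connections

**Corollary 4.2.** *Fix any $\theta>0$ and put $\tau=\theta(\theta+2)$. No cross-distance procedure consistently distinguishes the two models in either pair below.*

1. *A shared signal, $\Theta_1=\Theta_2=\theta$, and a signal paired with pure noise, $\Theta_1=\tau$, $\Theta_2=0$.*
2. *Identical signal planes, $\Theta_1=\Theta_2=\theta I_2$, and orthogonal signal lines, $\Theta_1=\operatorname{diag}(\tau,0)$, $\Theta_2=\operatorname{diag}(0,\tau)$.*

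*Proof.* The models in each pair have the same $\tau_j$, so Theorem 3.2 applies. ∎

Once $c_2\theta^2>1$, the spectrum of $W_2$ separates both pairs. Ding and Ma observe numerically that their embedding can align a signal with pure noise, and they guard against this with a screening step that uses all pairwise distances. By Corollary 4.2, at bounded signal strength any consistent screening must use more than the cross-distances.

---

# Supplementary materials

Section A collects the random matrix inputs and two comparison lemmas. Section B proves the theorems.

## A. Technical preparation

### A.1 Model reduction and outliers

Rotate the features so that $V$ spans the first $r$ coordinates, and write $X=[X_r,X_\perp]$ and $Y=[Y_r,Y_\perp]$. Then $M=X_rY_r^\top+M_\perp$, where $M_\perp=X_\perp Y_\perp^\top$.

Let $\Sigma_\ell=I+\Theta_\ell$, and take the singular value decomposition $\Sigma_1^{1/2}\Sigma_2^{1/2}=U_1\operatorname{diag}(\sqrt{1+\tau_j})U_2^\top$. In a Gaussian model,
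$$G_1=[X_r\Sigma_1^{-1/2}U_1,X_\perp]\quad\text{and}\quad G_2=[Y_r\Sigma_2^{-1/2}U_2,Y_\perp]$$
are independent standard Gaussian matrices, and
$$M=G_1T^{1/2}G_2^\top,\qquad T=\operatorname{diag}(1+\tau_1,\dots,1+\tau_r,1,\dots,1).\tag{3}$$

Let $m=\min(n_2,p)$, and let $\Xi$ be the diagonal matrix of the nonzero eigenvalues of $G_2TG_2^\top/p$. Given $G_2$, the nonzero eigenvalues of $M^\top M/(pn_1)$ are those of
$$Q=n_1^{-1}\,\Xi^{1/2}G^\top G\,\Xi^{1/2},\qquad G\in\mathbb R^{n_1\times m}\text{ standard Gaussian}.\tag{4}$$

For a population spectral law $\pi$ and a dimension-to-sample ratio $\gamma$, define
$$F(y)=y+\gamma\int\frac{sy}{y-s}\,\pi(ds),\qquad \Phi(y)=\gamma\int\frac{s^2}{|y-s|^2}\,\pi(ds).$$
Then $\operatorname{Im}F(y)=(1-\Phi(y))\operatorname{Im}y$, and $F'=1-\Phi$ on $\mathbb R\setminus\operatorname{supp}\pi$.

We use the following theorem (Baik and Silverstein 2006; Bai and Yao 2012). Suppose the population spectral law tends to a compactly supported $\pi$. Suppose its $j$th largest eigenvalue tends to $\ell_j$ for each fixed $j$, and all but the top $r$ eigenvalues are within $o(1)$ of $\operatorname{supp}\pi$. If $F'$ vanishes at some $y_+>\max\operatorname{supp}\pi$, then the $j$th sample eigenvalue tends to $F(\ell_j\vee y_+)$.

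The next lemma is essentially known (Hung, Yeh and Huang 2024; Mergny and Zdeborová 2025). We derive it in the form we need.

**Lemma A.1.** *Under Assumption 2.1, $s_j(M)^2/p^2\to\psi(\tau_j\vee\tau_*)$ in probability for every fixed $j$.*

*Proof.* The matrix $M_\perp$ is bi-orthogonally invariant and independent of $X_rY_r^\top$. The nonzero singular values of $X_rY_r^\top/\sqrt{n_1n_2}$ tend to $\sqrt{1+\tau_j}$. By Weyl's inequality it therefore suffices to treat Gaussian models.

Put $y(w)=(1+w)(c_2+w)/w$, which decreases on $(0,\sqrt{c_2}]$. The spectral law of $\Xi$ tends to a Marchenko–Pastur law $\pi_0$ on $[(1-\sqrt{c_2})^2,(1+\sqrt{c_2})^2]$. The theorem applied to $T$ shows that the $j$th eigenvalue of $\Xi$ tends to $\ell_j=y(\tau_j^{-1}\wedge\sqrt{c_2})$.

For $0<w<\sqrt{c_2}$, the Marchenko–Pastur equation reads
$$(c_2\wedge1)\int\frac{s}{y(w)-s}\,\pi_0(ds)=w.$$
With $\pi=\pi_0$ and $\gamma=\gamma_0:=(c_2\wedge1)/c_1$, this gives $F(y(w))=\psi(1/w)/c_1$. Equation (2) implies $c_2\tau_*^2>1$, so $y_+=y(1/\tau_*)$. Now apply the theorem to (4). ∎

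### A.2 Rigidity below the threshold

In this subsection we assume
$$c_1>c_2,\qquad c_2\ne1,\qquad\tau_1<\tau_*.\tag{5}$$
Then $\gamma_0<1$, and the interval $J=[(1-\sqrt{c_2})^2,\ell_1]$ lies in $(0,y(1/\tau_*))$. Call an $m\times m$ population matrix *$\varepsilon$-admissible* if its eigenvalues are within $\varepsilon$ of $J$ and its spectral law is within Lévy distance $\varepsilon$ of $\pi_0$.

Let $b=\lfloor p^{1/20}\rfloor$, and split $\{1,\dots,m\}$ into consecutive blocks of sizes between $b$ and $2b$. For a decreasing sequence $\lambda_1\ge\dots\ge\lambda_m$, let $w_k$ be the difference between its largest and smallest terms in block $k$. Call the sequence *well spaced* if, for a fixed constant $C$,
$$C^{-1}\le\lambda_i\le C,\qquad\sum_kw_k^2\le Cb/p,\qquad\max_kw_k\le C(b/p)^{2/3}.\tag{6}$$

We need the following results of Knowles and Yin (2017, Lemma 2.6, Definition 2.7, Theorems 3.6 and 3.12). Let $\Xi$ be deterministic with spectrum in a fixed compact subset of $(0,\infty)$. Form $F$ from its spectral law and $\gamma=m/n_1$. The equation $F(-1/\mathsf m(z))=z$ defines the Stieltjes transform $\mathsf m$ of a law $\varrho$. Suppose $F$ has exactly two real critical points $y_\pm$. Then $\varrho$ has support $[e_-,e_+]$ in $(0,\infty)$, where $e_\pm=F(y_\pm)$.

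Suppose further that $e_-$, $e_+-e_-$ and $\min_{s\in\operatorname{spec}\Xi}|s^{-1}-y_\pm^{-1}|$ are bounded below. Suppose also that the density of $\varrho$ is bounded below at every fixed distance inside the edges. Then the following hold with probability tending to one, uniformly in such $\Xi$.

- **Rigidity.** If $n_1\varrho([\mu_i,\infty))=i-\frac12$, then for all $i\le m$,
$$|\lambda_i(Q)-\mu_i|\le p^{1/100-2/3}\min(i,m+1-i)^{-1/3}.$$
- **Anisotropic law.** For a deterministic unit vector $v$, uniformly over $z\in[e_-/2,2e_+]+\mathrm ip^{-1/2}$,
$$v^\top(Q-z)^{-1}v=-z^{-1}v^\top(I+\mathsf m(z)\Xi)^{-1}v+o(1).$$

**Lemma A.2.** *Under (5) there is $\varepsilon>0$ with the following property. Uniformly over $\varepsilon$-admissible $\Xi$ and deterministic unit vectors $v$, with probability tending to one, the spectrum of $Q$ is well spaced and its unit eigenvectors $q_i$ satisfy $\max_i\langle v,q_i\rangle^2\le Cp^{-1/2}$.*

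*Proof.* Let $\Phi_0$ correspond to $(\pi_0,\gamma_0)$. It is infinite on $\operatorname{supp}\pi_0$, including the square-root edges. To the right of the support it decreases and equals one at $y(1/\tau_*)>\ell_1$. So $\Phi_0>1$ on $J$.

By monotone convergence and compactness, there is a small $\kappa>0$ such that $\Phi_0(t+\mathrm i\kappa)>1+\kappa$ whenever $\operatorname{dist}(t,J)\le\kappa$. Take $\varepsilon<\kappa/2$ small and $p$ large. Since $\Phi$ decreases in $|\operatorname{Im}y|$, every admissible $\Xi$ satisfies
$$\Phi>1\quad\text{on}\quad\mathcal R=\{t+\mathrm i\eta:\operatorname{dist}(t,J)\le\kappa,\ |\eta|\le\kappa\}.$$

*The edges.* On each of the two real rays outside $\mathcal R$, the function $\Phi$ is monotone, with $|\Phi'|\ge c$ on bounded sets. Also $\Phi(0)=\gamma\le1-c$. Hence $F$ has exactly two real critical points. They lie in $[c,C]$, at distance at least $\kappa/2$ from $\operatorname{spec}\Xi$. Moreover $e_-=\int_0^{y_-}(1-\Phi)\ge c$. The normalized nonzero part of $\varrho$ has variance at least $\gamma(\int s\,d\pi)^2$, so $e_+-e_-\ge c$.

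*The density.* Suppose the density is positive at $E>0$, and write $y=-1/\mathsf m(E)=t+\mathrm i\eta$. Then $\eta>0$ and $\Phi(y)=1$, so $|y|\le C$ and $y\notin\mathcal R$. If $\eta\le\kappa$, then $t$ lies on one of the two rays and $|\Phi(t)-1|\le C\eta^2$. Thus $|t-y_\pm|\le C\eta^2$ for the corresponding sign, and
$$|E-e_\pm|=|F(y)-F(y_\pm)|\le C\eta^2.$$
This last bound is trivial when $\eta>\kappa$. Since $\operatorname{Im}\mathsf m(E)=\eta/|y|^2$, we obtain
$$\varrho(E)\ge c\operatorname{dist}(E,\{e_-,e_+\})^{1/2}.\tag{7}$$
The density is continuous (Silverstein and Choi 1995), so (7) holds on all of $[e_-,e_+]$. The cited results therefore apply.

*Spacing.* Let $I_k$ be the interval spanned by the $\mu_i$ in block $k$. Its $\varrho$-mass is at most $2b/n_1$, so (7) gives $|I_k|\le C(b/p)^{2/3}$. By Cauchy–Schwarz,
$$\sum_k|I_k|^2\le\frac{2b}{n_1}\int_{e_-}^{e_+}\frac{dE}{\varrho(E)}\le\frac{Cb}p.$$
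The rigidity errors are at most $p^{1/100-2/3}$, and their squares sum to at most $Cp^{1/50-1}$. This proves (6).

*Eigenvectors.* For $\operatorname{Im}z>0$, the point $y=-1/\mathsf m(z)$ has $\Phi(y)<1$ and so lies outside $\mathcal R$. Hence $|1+\mathsf m(z)s|=|y-s|/|y|\ge c$ for $s\in\operatorname{spec}\Xi$. Taking $z=\lambda_i(Q)+\mathrm ip^{-1/2}$ gives
$$\langle v,q_i\rangle^2\le p^{-1/2}\operatorname{Im}v^\top(Q-z)^{-1}v\le Cp^{-1/2}.\qquad∎$$

### A.3 Two comparison lemmas

Let $L\asymp p$. For a diagonal $m\times m$ matrix $\Lambda$, let $\mathsf W_\Lambda$ be the law of the sample covariance eigenvalues of $L$ independent $N(0,\Lambda)$ vectors.

**Lemma A.3 (Interlacing populations).** *Suppose $\Lambda$ and $\Lambda'$ are well spaced, with $\lambda'_{i+r}\le\lambda_i$ and $\lambda_{i+r}\le\lambda_i'$ for $i\le m-r$. Then, uniformly over such pairs and all events $E$,*
$$\mathsf W_{\Lambda'}(E)\le C\sqrt{\mathsf W_\Lambda(E)}+o(1).$$

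*Proof.* We use the standard second moment identity for centered Gaussian densities, as in Cai and Ma (2013). For small symmetric $\Delta,\Delta'$,
$$\int\frac{\phi_{I+\Delta}\,\phi_{I+\Delta'}}{\phi_I}=\det(I-\Delta\Delta')^{-1/2}.\tag{8}$$

Let $\bar\Lambda$ replace each entry of $\Lambda$ by the mean $\bar\lambda_k$ of its block. Write block $k$ of $\Lambda$ as $\bar\lambda_k(I+\Delta_k)$, so that $\operatorname{tr}\Delta_k=0$ and $\|\Delta_k\|\le Cw_k$. Conjugating the blocks by independent Haar matrices $O_k$ does not change $\mathsf W_\Lambda$. By (8), the $\chi^2$ divergence of the resulting mixture from $N(0,\bar\Lambda)^{\otimes L}$ satisfies
$$1+\chi^2=\prod_k\mathbb E\det(I-Z_k)^{-L/2},\qquad Z_k=\Delta_kO_k\Delta_kO_k^\top.$$

Since $\|Z_k\|\le1/2$, we have $-\log\det(I-Z_k)\le\operatorname{tr}Z_k+\|Z_k\|_F^2$. Here $\|Z_k\|_F^2\le Cbw_k^4$, and $\operatorname{tr}Z_k$ is centered and bounded by $Cbw_k^2$. Hoeffding's lemma and (6) give
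$$\log(1+\chi^2)\le Cp^2b^2\sum_kw_k^4\le Cb^{13/3}p^{-1/3}\to0.$$
So $\mathsf W_\Lambda$ and $\mathsf W_{\bar\Lambda}$ are within $o(1)$ in total variation. The same holds for $\Lambda'$ and its block average $\bar\Lambda'$.

For a block $\{i_0,\dots,i_1\}$, pair each $\lambda'_{i+r}$ with $\lambda_i$. This leaves $r$ unpaired terms on each side, so
$$\sum_{i=i_0}^{i_1}(\lambda_i'-\lambda_i)\le r(\lambda'_{i_0}-\lambda_{i_1})\le r(w_k'+w_k).$$
The last step uses $\lambda'_{i_1}\le\lambda_{i_0}$. By symmetry, $|\bar\lambda_k-\bar\lambda'_k|\le r(w_k+w_k')/b$. Therefore
$$\|\bar\Lambda-\bar\Lambda'\|_F^2\le\frac Cb\sum_k(w_k+w_k')^2\le\frac Cp.$$
By (8), the $\chi^2$ divergence of $N(0,\bar\Lambda')^{\otimes L}$ from $N(0,\bar\Lambda)^{\otimes L}$ is bounded. Cauchy–Schwarz completes the proof. ∎

**Lemma A.4 (Shifting row norms).** *Let $H$ be an $n\times q$ standard Gaussian matrix with $n,q\asymp p$, independent of a random element $\omega$. Let $\delta=\delta(\omega)\in\mathbb R^n$ satisfy $\|\delta\|^2=O_P(p)$. Obtain $H'$ by rescaling each row $i$ of $H$ so that its squared norm changes by $\delta_i$, and put $H'=H$ if this is impossible.*

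*Then the rescaling is possible with probability tending to one. The law of $(\omega,H')$ is contiguous to that of $(\omega,H)$, and $\|H'H'^\top-HH^\top\|_*=O_P(p)$.*

*Proof.* The squared row norms $t_i$ are independent of each other and of the row directions, and have the $\chi^2_q$ density $g$. With probability tending to one, $\min_it_i\ge q/2$ and $\max_i|\delta_i|\le q/4$. On this event,
$$R:=\sum_i\log\frac{g(t_i)}{g(t_i+\delta_i)}=\sum_i\delta_i\Big(\frac12-\frac{q-2}{2t_i}\Big)+O\big(\|\delta\|^2/q\big).$$
The bracketed terms are independent and centered, with variance $1/(2(q-4))$. Hence $R=O_P(1)$.

For any event $E$ and constant $C$, the change of variables $t\mapsto t+\delta$ gives
$$\mathbb P\big((\omega,H')\in E\big)\le e^C\,\mathbb P\big((\omega,H)\in E\big)+\mathbb P(R>C)+o(1).$$
This proves contiguity. Finally, $H'=DH$ with $D$ diagonal and $\|D-I\|_*\le C\|\delta\|_1/q=O_P(1)$, while $\|H\|^2=O_P(p)$. ∎

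## B. Technical proofs

### B.1 Proof of Theorem 3.2, part 1

We first compare a model having $\tau_1<\tau_*$ with pure noise. Adding samples makes the original $M$ a submatrix of the new one, and $\tau_*$ is continuous in $(c_1,c_2)$. After adding a small proportion of samples and possibly exchanging the datasets, we may assume (5).

Extend $G_2$ to an $n_2\times L$ standard Gaussian matrix $\hat G$, where $L$ is a large fixed multiple of $p$. Put
$$S=\hat G\hat G^\top/L,\qquad\tilde G=S^{-1/2}G_2,\qquad\tilde M_T=G_1T^{1/2}\tilde G^\top.$$
The two factors in the polar decomposition of $\hat G$ are independent. So $S$ is independent of $(G_1,\tilde G)$, and (3) becomes $M=\tilde M_TS^{1/2}$.

Let $\Lambda_T$ contain the nonzero eigenvalues of $\tilde M_T^\top\tilde M_T/(pn_1)$. Given $(G_1,\tilde G)$, the nonzero eigenvalues of $MM^\top/(pn_1)$ have law $\mathsf W_{\Lambda_T}$. Define $\tilde M_I$ and $\Lambda_I$ from the same $G_1$ and $\tilde G$, with $T$ replaced by $I$.

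Given $\tilde G$, the sequence $\Lambda_T$ is the spectrum of a matrix (4). Its population consists of the nonzero eigenvalues of $S^{-1/2}(G_2TG_2^\top/p)S^{-1/2}$. With probability tending to one, $\|S-I\|\le3\sqrt{n_2/L}$. So for $L/p$ large this population is $\varepsilon$-admissible with probability tending to one, and the same holds for $T=I$.

By Lemma A.2, $\Lambda_T$ and $\Lambda_I$ are both well spaced with probability tending to one. They interlace as in Lemma A.3, because $\tilde M_T-\tilde M_I$ has rank at most $r$. Lemma A.3 and Jensen's inequality give
$$\mathbb E\,\mathsf W_{\Lambda_T}(E)\le C\sqrt{\mathbb E\,\mathsf W_{\Lambda_I}(E)}+o(1),$$
and the same with $T$ and $I$ exchanged. The two laws of the singular values of $M$ are thus mutually contiguous. Both laws of $M$ are bi-orthogonally invariant, so they are mutually contiguous too.

In general, suppose the two models share $k$ eigenvalues $\tau_j\ge\tau_*$. In (3), the first $k$ features contribute an independent summand whose law is the same in both models. In each model, the remaining summand is mutually contiguous with pure noise in dimension $p-k$. Adding the common summand is a Markov kernel, which preserves contiguity. ∎

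### B.2 Proof of Theorem 3.2, part 2

**Proposition B.1.** *Let $c_1,c_2<1$. Let $P$ and $P'$ be Gaussian models such that the law of $M$ under $P$ is contiguous to its law under $P'$. Define $P^\sharp$ by drawing $(A,B,M)$ from $P$ and then drawing $d$ from $P'(\,\cdot\mid M)$. Then the law of $(A,B,M,d)$ under $P$ is contiguous to $P^\sharp$.*

The laws of $(M,d)$ under $P^\sharp$ and $P'$ arise by applying the same kernel to the two laws of $M$. So part 1 and the proposition, used in both directions, give part 2.

The Markov chain below is a finite-rank modification of the matrix continued fraction of Bernadac (1995). The idea that such maps contract is familiar from Riccati recursions (Bougerol 1993). We need a dimension-free rate, which we prove directly.

*Proof.* **Step 1: a Gibbs sampler.** Let $\Pi$ project onto the span of the rows of $Y$ and the columns of $V$. Splitting $X=X\Pi+X(I-\Pi)$ gives
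$$W_1=\Psi_1+HH^\top,\qquad\Psi_1=X\Pi X^\top=MW_2^{-1}M^\top+N_1.\tag{9}$$
Here $0\preceq N_1\preceq W_1$ and $N_1$ has rank at most $r$. The matrix $H$ is $n_1\times q$ standard Gaussian, with $q=p-n_2-r\asymp p$, and is independent of $(A,B,M,W_2,\Psi_1)$.

To *update* $W_1$, draw $\Psi_1$ from its $P$-conditional law given $(A,B,M,W_2)$, draw a fresh $H$, and apply (9). Define the update of $W_2$ symmetrically. Both updates preserve the $P$-law of $(A,B,M,W_1,W_2)$. Start this chain from that law.

Start a primed chain with the same $M$ by drawing $(W_1',W_2')$ from $P'(\,\cdot\mid M)$. Its updates use the $P'$-conditional laws given $(M,W_2')$ and $(M,W_1')$. Update the two matrices alternately, using the same $H$ in both chains. At each time, given $(A,B,M)$, the primed state has law $P'(\,\cdot\mid M)$.

Both models are invariant under the action of $O(n_1)\times O(n_2)$ on the sample indices. We choose equivariant versions of the conditional laws, by averaging over this group. The joint law of the two chains is then invariant.

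Call a matrix *good* if its spectrum lies in $[cp,Cp]$. Since $c_1,c_2<1$, in either model $W_1$ and $W_2$ are good with probability $1-O(e^{-cp})$. The same holds for $W_-=W_1-hh^\top$, where $h$ is the first column of $H$. Indeed, $W_-$ is distributed as $W_1$ with one noise feature deleted.

Let $\mathcal E_t$ be the event that, up to update $t$:

- all states of both chains are good;
- at every update of the unprimed chain, $\mathbb P(W_-\text{ is good}\mid\Psi)\ge1/2$.

Take $t_0=2\lceil\log^2p\rceil$. Then $\mathbb P(\mathcal E_{t_0})\to1$. For the unprimed chain this follows from stationarity, Markov's inequality and a union bound. The primed trajectory is generated from $M$ by a Markov kernel, so its law is contiguous to that of the stationary $P'$-trajectory, to which the union bound applies.

**Step 2: contraction.** Put $\Delta_\ell=W_\ell^{-1/2}(W_\ell-W_\ell')W_\ell'^{-1/2}$. After an update of $W_1$, equation (9) and the resolvent identity give
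$$\Delta_1=-\rho\,\Delta_2\,\rho'^\top+W_1^{-1/2}(N_1-N_1')W_1'^{-1/2},\qquad\rho=W_1^{-1/2}MW_2^{-1/2},\tag{10}$$
with $\rho'$ defined in the same way. By (9), $\|\rho\|,\|\rho'\|\le1$. When the states are good, the last term has nuclear norm at most $C$.

Condition on everything drawn before $H$, and suppose $\mathbb P(W_-\text{ is good}\mid\Psi_1)\ge1/2$. We claim that every unit vector $x$ satisfies
$$\mathbb E_H\|\rho x\|^2\le1-c.\tag{11}$$

Let $g=MW_2^{-1/2}x$ and $\alpha=\|\rho x\|^2=g^\top W_1^{-1}g\le1$. Evaluate the inequality $W_1\succeq gg^\top+HH^\top$ at the vector $W_1^{-1}g$. This gives
$$1-\alpha\ge\alpha-\alpha^2\ge\|H^\top W_1^{-1}g\|^2.$$
By the Sherman–Morrison formula,
$$h^\top W_1^{-1}g=\frac{h^\top W_-^{-1}g}{1+h^\top W_-^{-1}h}.$$
Given a good $W_-$, the numerator is Gaussian with variance at least $c\|g\|^2/p^2$. The denominator is bounded on the event $\|h\|^2\le2p$, whose probability tends to one. The $q$ columns of $H$ are exchangeable, so
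$$\mathbb E_H(1-\alpha)\ge c\|g\|^2/p.$$
Also $\alpha\le C\|g\|^2/p$ when $W_-$ is good, so
$$\mathbb E_H(1-\alpha)\ge\tfrac12\big(1-C\|g\|^2/p\big).$$
The larger of these two bounds is at least a positive constant, which proves (11).

Apply (11) to each left singular vector of $\Delta_2$. This gives $\mathbb E_H\|\rho\Delta_2\rho'^\top\|_*\le(1-c)\|\Delta_2\|_*$. The update of $W_2$ is symmetric.

Let $\nu_t$ be the nuclear norm of the $\Delta_\ell$ produced by update $t$, with $\nu_0=\|\Delta_2\|_*$. By (10),
$$\mathbb E[\nu_{t+1}1_{\mathcal E_{t+1}}]\le(1-c)\,\mathbb E[\nu_t1_{\mathcal E_t}]+C,\qquad\nu_01_{\mathcal E_0}\le Cp.$$
Thus $\nu_{t_0}=O_P(1)$, and at time $t_0$ we have $\|W_2-W_2'\|_*=O_P(p)$.

**Step 3: matching the diagonals.** Begin one more update of $W_1$ by drawing $\Psi_1$ and $\Psi_1'$. By (9), $\Gamma=\Psi_1-\Psi_1'$ has nuclear norm $O_P(p)$. Its law is invariant under conjugation by $O(n_1)$, so
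$$\mathbb E\big[\|\operatorname{diag}\Gamma\|^2\mid\operatorname{spec}\Gamma\big]=\frac{(\operatorname{tr}\Gamma)^2+2\|\Gamma\|_F^2}{n_1+2}=O_P(p).$$
Finish the unprimed update with $H$. Finish the primed update with the matrix $H'$ of Lemma A.4, taking $\delta=\operatorname{diag}\Gamma$. The lemma gives three conclusions:

- $\operatorname{diag}W_1=\operatorname{diag}W_1'$ with probability tending to one;
- $\|W_1-W_1'\|_*=O_P(p)$;
- the law of $(A,B,M,W_1')$ is contiguous to its law under an unmodified update.

By the last conclusion, $W_1'$ is good with probability tending to one, and the next draw satisfies $\|N_2'\|=O_P(p)$. The modification involved only the first sample index, so invariance under $O(n_2)$ is retained. We can therefore update $W_2$ and $W_2'$ in the same way and match their diagonals.

Now $d=d'$ with probability tending to one. The unprimed chain was never modified, so $(A,B,M,d)$ has its $P$-law. By the two applications of Lemma A.4 and transitivity, the law of $(A,B,M,d')$ is contiguous to its law under unmodified updates. That law is $P^\sharp$. ∎

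### B.3 Proof of Theorem 3.3

Apply Proposition B.1 with $P'=P$. Under $P^\sharp$, a function of $(M,d)$ is a randomized function of $M$, so it suffices to treat such functions. After adding samples and padding $\hat u$ with zeros, we may assume (5), provided we treat both datasets.

**Delocalization.** Let $u_i,v_i$, $i\le m$, be the singular vectors of $M$. Condition on $G_2$, and take a thin singular value decomposition $T^{1/2}G_2^\top=\sqrt p\,O_1\Xi^{1/2}O_2^\top$. With probability tending to one, $\Xi$ is admissible. Put $G=G_1O_1$. In the notation of Lemma A.2,
$$v_i=O_2q_i,\qquad u_i^\top G=\sqrt{n_1\lambda_i(Q)}\;q_i^\top\Xi^{-1/2}.$$

The $k$th column of $G_2$ is now a fixed vector of norm $O_P(\sqrt p)$. The $k$th column of $G_1$ equals $GO_1^\top\mathbf e_k$ plus a Gaussian vector, independent of $G$, with covariance at most $I$. Each column of $A$ or $B$ is a fixed combination of the first $r$ columns of $G_1$ or $G_2$, plus an independent isotropic Gaussian vector.

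Lemma A.2 therefore gives $\max_i\langle u_i,\alpha\rangle^2=o_P(p)$ for each column $\alpha$ of $A$, and likewise for the $v_i$ and $B$. These bounds also hold in expectation, since $\|\alpha\|^2/p$ is uniformly integrable.

**Linear features.** Take an equivariant version of $\mathbb E[\alpha\alpha^\top\mid M]$. The matrix $M$ is unchanged by reflecting any pair $(u_i,v_i)$ and by rotating $\ker M^\top$. So this conditional expectation is diagonal in the $u_i$ and scalar on $\ker M^\top$. Hence
$$\mathbb E\langle\hat u,\alpha\rangle^2\le\mathbb E\max_i\langle u_i,\alpha\rangle^2+\frac{\mathbb E\|\alpha\|^2}{n_1-m}=o(p).\tag{12}$$
The same argument works for $B$, because $\ker M$ is trivial or has dimension of order $p$.

**General features.** By approximation in $L^2$, we may assume $f$ is bounded and continuous. Let $A'$ be a conditionally independent copy of $A$ given $M$. Its columns are randomized functions of $M$, so (12) gives $A^\top A'=o_P(p)$.

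The matrix $[A,A']$ is invariant in law under left rotations, and its Gram matrix divided by $n_1$ tends to $\Theta_1\oplus\Theta_1$. Its first two rows thus converge in law to independent $N(0,\Theta_1\oplus\Theta_1)$ vectors. Put $\mathbf f=(f(a_i))_i$ and $\mathbf f'=(f(a_i'))_i$. Exchangeability gives $\mathbb E\langle\mathbf f,\mathbf f'\rangle^2=o(p^2)$. Therefore
$$\mathbb E\langle\hat u,\mathbf f\rangle^2\le\mathbb E\big\|\mathbb E[\mathbf f\mathbf f^\top\mid M]\big\|_F\le\big(\mathbb E\langle\mathbf f,\mathbf f'\rangle^2\big)^{1/2}=o(p).\qquad∎$$

### B.4 Proof of Theorem 3.1

**Linearization.** We expand the kernel in the manner of El Karoui (2010). With probability tending to one, all entries of $M$ are $O(\sqrt p\log p)$, and all entries of $d$ are $p+O(\sqrt p\log p)$. So $h_n=(1+o_P(1))\sigma^2p$. With $\beta=2\sigma_1\sigma_2/h_n$,
$$eK=D_1\big(e^{\beta M_{ij}}\big)_{ij}D_2,$$
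where the $D_\ell$ are diagonal and $\|D_\ell-I\|=o_P(1)$. The Taylor remainder after the quadratic term has Frobenius norm $o_P(1)$.

For the quadratic term, let $N_{ij}=(M_\perp)_{ij}^2-(Y_\perp Y_\perp^\top)_{jj}$. The entries of $M\circ M-p\mathbf 1\mathbf 1^\top-N$ are uniformly $O_P(\sqrt p\log^2p)$, so this matrix has norm $o_P(p^2)$.

Given $Y$, the rows $N_i$ are independent and centered. Their covariance is $2(Y_\perp Y_\perp^\top)\circ(Y_\perp Y_\perp^\top)$, which has norm $O_P(p^2)$. Thus $\mathbb E[\langle N_i,N_{i'}\rangle^2\mid Y]=O_P(p^5)$ for $i\ne i'$, and
$$\|N\|^2\le\max_i\|N_i\|^2+\Big(\sum_{i\ne i'}\langle N_i,N_{i'}\rangle^2\Big)^{1/2}=O_P(p^{7/2}).$$
It follows that, in operator norm,
$$eK=(1+\beta^2p/2)(D_1\mathbf 1)(D_2\mathbf 1)^\top+\beta M+o_P(1).$$

**Singular values.** The first term has norm of order $p$, and the others have norm $O_P(1)$. So the top singular vectors of $K$ are within $O_P(1/p)$ of $D_\ell\mathbf 1/\|D_\ell\mathbf 1\|$. Let $\mathring K$ be $K$ with these vectors projected out on both sides, and let $P_\ell=I-\mathbf 1\mathbf 1^\top/n_\ell$. Then
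$$e\mathring K=\beta\mathring M+o_P(1),\qquad\mathring M=P_1MP_2.$$
In orthonormal bases of $\mathbf 1^\perp$, the matrix $\mathring M$ has the decomposition used in Lemma A.1, with sample sizes $n_\ell-1$ and the same limits. This proves the first assertion.

**Singular vectors.** Let $\tau_1>\tau_*$, and let $u,v$ be the second singular vectors of $K$. Then $u^\top\mathring Mv=s_1(\mathring M)-o_P(p)$. With probability tending to one this exceeds $\|M_\perp\|+cp$, which forces $\|X_r^\top P_1u\|\ge c\sqrt p$. Moreover $s_1(\mathring M)-s_{r+1}(\mathring M)\ge cp$. So $u$ is within $o_P(1)$ of the span $\mathcal U$ of the top $r$ left singular vectors of $\mathring M$.

Write $P_1A=P_1X_r\hat C+R$ by least squares. Then $\hat C\to\Sigma_1^{-1}\Theta_1$, and the columns of $R$ are orthogonal to $\mathbf 1$ and to those of $X_r$. Given $(A,X_r,Y)$, the law of $\mathcal U$ is invariant under rotations fixing $\mathbf 1$ and the columns of $X_r$. The projection of $R$ onto $\mathcal U$ therefore has norm $O_P(1)$. Together with $\|A^\top\mathbf 1\|=O_P(\sqrt p)$, this gives
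$$A^\top u=\Theta_1\Sigma_1^{-1}X_r^\top P_1u+o_P(\sqrt p).$$
The second assertion follows when $\Theta_1$ is invertible. ∎
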